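# A Spectral-Gap Method for Nonsmooth and Nonquadratic Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradients minimize a quadratic quickly when its eigenvalues form a few clusters, however many eigenvalues each cluster contains. We prove that this advantage is not confined to quadratics. Let $f$ be a $C^2$ function on $R^n$ whose Hessian has, at every point, its spectrum in a fixed union of $m$ disjoint intervals $[\mu_i,L_i]\subset(0,\infty)$, listed in increasing order. The eigenvectors may depend on the point, and neither separability nor a Lipschitz Hessian is assumed. We give a first-order method that stores $O(m)$ vectors and reduces the distance to the minimizer by a factor $\delta$ with at most $C^mW\ln(2/\delta)$ evaluations, where $C$ is an absolute constant and

$$W=\prod_{i=1}^m\sqrt{\frac{L_i}{\mu_i}}\ \prod_{i=1}^{m-1}\Big(1+\ln\frac{\mu_{i+1}}{L_i}\Big).$$

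If $L_i\ge2\mu_i$ for all $i$, this bound is optimal among deterministic methods in high dimension, up to a factor exponential in $m$, even for quadratics. The upper bound extends to nonsmooth convex functions that are accessed through a proximal mapping and satisfy a secant form of the gap condition. At some extra cost, the method works without knowing the gaps.

**Key words.** nonsmooth convex minimization, Moreau-Yosida regularization, conjugate gradient method, eigenvalue clustering, oracle complexity

## 1 Introduction

Let $f:R^n\to R\cup\{+\infty\}$ be closed, proper and convex. We study the problem

$$\min_{x\in R^n}f(x).\tag{1.1}$$

A standard way to remove nonsmoothness is to minimize instead the Moreau-Yosida regularization

$$F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad\lambda>0.\tag{1.2}$$

Li [11] applied a spectral-type conjugate gradient method to $F$ and proved global convergence, without a rate, under a bounded level set assumption. Jauny and Kumar [9] obtain an R-linear rate for a related method under strong convexity.

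On quadratics, conjugate gradients do more than such results show. They are fast whenever the spectrum is clustered, even if the condition number is huge [2, 4]. Regularization tends to create a cluster, since it replaces a curvature $t$ by $t/(1+\lambda t)$ and so sends all large curvatures close to $1/\lambda$. It is therefore natural to ask whether a low-storage method can profit from clustering when the function is not quadratic. The difficulty is that the eigenvectors now move, so the polynomial approximation arguments of the quadratic theory no longer apply.

The closest earlier work is that of Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [10]. They consider sums of smooth strongly convex functions that act on *fixed*, unknown, mutually orthogonal subspaces. By interleaving short and long steps they reach the complexity $\prod_i\sqrt{L_i/\mu_i}$ up to logarithmic factors, and they prove a lower bound for quadratics. Cyclical step sizes for clustered quadratics are studied in [5]. Liu et al. [12] exploit decay of the eigenvalues, and assume a Lipschitz Hessian in the nonquadratic case. Su, Zhang and Zhao [17] study stationary points of indefinite functions whose spectrum avoids a neighborhood of zero. Secant inequalities and Moreau envelopes are tools in their work as well. For general smooth strongly convex functions, the examples in [3] show that classical conjugate gradient formulas can be no better than steepest descent.

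We show that the location of the eigenvalues is all that is needed. Let

$$0<\mu_1\le L_1<\mu_2\le L_2<\dots<\mu_m\le L_m,\qquad S=\bigcup_{i=1}^m[\mu_i,L_i],$$

and put

$$W=\prod_{i=1}^m\sqrt{\frac{L_i}{\mu_i}}\ \prod_{i=1}^{m-1}\Big(1+\ln\frac{\mu_{i+1}}{L_i}\Big).\tag{1.3}$$

Suppose that $f$ is $C^2$ and that the spectrum of $\nabla^2f(x)$ lies in $S$ for every $x\in R^n$. Then $C^mW$ evaluations of $f$ and $\nabla f$ suffice to halve the distance to the minimizer (Corollary 4.5). The bound depends neither on $n$ nor on the number of eigenvalues in each interval. For $S=[1,2]\cup[\kappa/2,\kappa]$ it is $O(\ln\kappa)$, whereas the usual accelerated bound is $O(\sqrt\kappa)$.

When $L_i\ge2\mu_i$ for all $i$, Theorem 5.2 gives a matching lower bound for deterministic methods on high-dimensional quadratics, up to a factor exponential in $m$. This lower bound is essentially that of [10], and we include a short proof. Thus, for a fixed number of such clusters, general functions have the same order of complexity as quadratics have for conjugate gradients.

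The main new ingredient is Lemma 4.1. It shows that, in the presence of a spectral gap, one proximal step contracts the subgradient by a constant factor until it reaches the size dictated by the eigenvalues *below* the gap. Its proof differentiates (1.2) with respect to $\lambda$ and uses no eigenvectors. The resulting method is a nested proximal scheme, not a two-term recurrence. Its absolute constants are large, and we have not tried to reduce them.

Section 2 introduces spectral gaps for nonsmooth functions. Section 3 describes the algorithm, and Section 4 bounds its complexity. Section 5 proves the lower bound, and Section 6 closes with some remarks. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\partial_\varepsilon$ for the $\varepsilon$-subdifferential.

## 2 Preliminaries

For a closed proper convex function $\varphi$ and $t>0$, let $\Phi_t$ be its regularization (1.2) with parameter $t$. Let $p_t(x)$ be the point attaining the minimum, and let $g_t(x)=(x-p_t(x))/t$. We use the following standard facts [1, 8].

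**Properties**

1. We have $\nabla\Phi_t(x)=g_t(x)\in\partial\varphi(p_t(x))$. The maps $p_t$ and $tg_t$ are nonexpansive, and $g_t$ vanishes at the minimizers of $\varphi$.
2. The function $t\mapsto\Phi_t(x)$ is continuously differentiable on $(0,\infty)$, with derivative $-\frac12\|g_t(x)\|^2$.

**Definition 2.1** *Let $0\le\ell<M$. The function $\varphi$ has the gap $(\ell,M)$ if, whenever $v\in\partial\varphi(y)$ and $v'\in\partial\varphi(y')$, the differences $\Delta y=y-y'$ and $\Delta v=v-v'$ satisfy*

$$\langle\Delta v-\ell\Delta y,\ \Delta v-M\Delta y\rangle\ge0.\tag{2.1}$$

Inequality (2.1) is equivalent to

$$\Big\|\Delta v-\frac{M+\ell}2\Delta y\Big\|\ge\frac{M-\ell}2\|\Delta y\|.\tag{2.2}$$

In particular, a subinterval of a gap is a gap. Expanding (2.1) and dividing by $M+\ell$ gives

$$\langle\Delta v,\Delta y\rangle\le\ell\|\Delta y\|^2+\frac1M\|\Delta v\|^2.\tag{2.3}$$

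**Proposition 2.2**

(i) *A convex $C^2$ function on $R^n$ has the gap $(\ell,M)$ if and only if its Hessian has no eigenvalue in $(\ell,M)$ at any point.*

(ii) *If $\varphi$ has the gap $(\ell,M)$ and $\nu\ge0$, then $\varphi+\frac\nu2\|\cdot\|^2+\langle a,\cdot\rangle$ has the gap $(\ell+\nu,M+\nu)$.*

(iii) *$\varphi$ has the gap $(\ell,M)$ if and only if $\Phi_t$ has the gap $\big(\frac\ell{1+t\ell},\frac M{1+tM}\big)$.*

**Proof.** (i) Put $c=(M+\ell)/2$, $r=(M-\ell)/2$ and $G(y)=\nabla\varphi(y)-cy$. If no eigenvalue lies in $(\ell,M)$, then $\|G'(y)^{-1}\|\le1/r$ for all $y$. Hadamard's global inverse function theorem [16, Theorem 5.3.10] states that a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $R^n$. The inverse of $G$ is therefore $C^1$ with Jacobian bounded by $1/r$. Hence it is $1/r$-Lipschitz, which is (2.2). For the converse, let $\Delta y\to0$ along an eigenvector in (2.1).

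(ii) Replace $\Delta v$ by $\Delta v+\nu\Delta y$ in (2.1).

(iii) The graph of $\nabla\Phi_t$ consists of the pairs $(y+tv,v)$ with $v\in\partial\varphi(y)$. For $\xi\in\{\ell,M\}$ we have

$$\Delta v-\frac\xi{1+t\xi}(\Delta y+t\Delta v)=\frac{\Delta v-\xi\Delta y}{1+t\xi}.\qquad\square$$

**Examples.** None of the following functions need be separable in the sense of [10].

(a) Let $f(x)=\psi(Bx)$ with $I\preceq\nabla^2\psi\preceq\kappa I$, where the unknown matrix $B^TB$ has only a few distinct eigenvalues $b_i>0$. By the min-max principle, the spectrum of $\nabla^2f$ lies in $\bigcup_i[b_i,\kappa b_i]$. This models groups of variables measured in very different units.

(b) Let $f(x)=\chi(Ax)+\psi(x)$. Here $\chi$ is closed, proper and $M$-strongly convex, possibly nonsmooth, $AA^T\succeq I$, and $\psi$ is convex with an $\ell$-Lipschitz gradient, $\ell<M$. For a difference $\Delta u$ of subgradients of $\chi$,

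$$\langle A^T\Delta u,\Delta y\rangle\le\|\Delta u\|^2/M\le\|A^T\Delta u\|^2/M,$$

so $\chi(A\,\cdot)$ has the gap $(0,M)$. The map $\nabla\psi-\frac\ell2I$ is $\frac\ell2$-Lipschitz. By (2.2) and the triangle inequality, $f$ has the gap $(\ell,M)$.

(c) In $R^2$, let $f(x)=\frac12\langle DQx,Qx\rangle$, where $D\succ0$ has distinct eigenvalues and $Q$ is the rotation through the angle $\vartheta\ln(1+\|x\|^2)$. Then $\nabla^2f(x)=Q^TDQ+O(\vartheta)$ uniformly in $x$. For small $\vartheta>0$ the spectrum stays in two short intervals, while the eigenvectors take every direction.

We measure the accuracy of approximate proximal points by the relative criterion used in [14].

**Definition 2.3** *A $t$-step for $\varphi$ at $x$ with accuracy $\rho$ is a triple $(y,v,\varepsilon)$ such that*

$$v\in\partial_\varepsilon\varphi(y),\qquad\|tv+y-x\|^2+2t\varepsilon\le\rho^2\|y-x\|^2.\tag{2.4}$$

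**Proposition 2.4** *If (2.4) holds with $\rho\le1/2$, then*

$$\|y-p_t(x)\|\le2\rho t\|g_t(x)\|,\qquad\|v-g_t(x)\|\le2\rho\|g_t(x)\|,\qquad\varepsilon\le2\rho^2t\|g_t(x)\|^2,\tag{2.5}$$

$$\varphi(y)+\frac t2\|v\|^2\le\varphi(y)-\varepsilon+\langle v,x-y\rangle,\tag{2.6}$$

$$\varphi(y)\le\varphi(z)+\frac1{2t}\|z-x\|^2\quad\text{for all }z.\tag{2.7}$$

**Proof.** Write $p=p_t(x)$ and $g=g_t(x)$. Adding the two subgradient inequalities gives $\langle v-g,y-p\rangle\ge-\varepsilon$. Since $tv+y-x=t(v-g)+(y-p)$, it follows that

$$t^2\|v-g\|^2+\|y-p\|^2\le\rho^2\|y-x\|^2.$$

Hence $\|y-x\|\le t\|g\|+\rho\|y-x\|$, so $\|y-x\|\le2t\|g\|$. This proves (2.5). Expanding the square in (2.4) gives (2.6). Finally, (2.6) yields

$$\varphi(z)\ge\varphi(y)-\varepsilon+\langle v,z-y\rangle\ge\varphi(y)+\frac t2\|v\|^2+\langle v,z-x\rangle,$$

and minimizing the right side over $v$ gives (2.7). $\square$

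## 3 Algorithm Description

Fix the absolute constants

$$K=5000,\qquad\sigma=\frac1{48K^3},\qquad N_B=1+\Big\lceil3K^2\ln\frac{2K}\sigma\Big\rceil.$$

A *tilt* of $f$ is a function $h=f+\langle a,\cdot\rangle$. By Proposition 2.2(ii), tilts have the same gaps as $f$. A *$t$-solver* takes any tilt $h$ and any point $x$. It returns a $t$-step for $h$ at $x$ with accuracy $\sigma$, together with the value $h(y)$.

Either of two oracles provides a $\lambda$-solver.

- **Proximal oracle.** It returns the minimizer $p(x)$ in (1.2) and the value $f(p(x))$. Take $y=p(x-\lambda a)$, $v=(x-y)/\lambda$ and $\varepsilon=0$.
- **Gradient oracle.** It returns $f(x)$ and $\nabla f(x)$, where $\nabla f$ is $L$-Lipschitz. With $\lambda=\sigma/L$, take $y=x-\lambda\nabla h(x)$, $v=\nabla h(y)$ and $\varepsilon=0$. Then $\|\lambda v+y-x\|=\lambda\|\nabla h(y)-\nabla h(x)\|\le\sigma\|y-x\|$.

In both cases a step costs at most two oracle calls.

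We now give two procedures that build a $T$-solver from a $t$-solver, where $T=2^qt$ and $q\ge1$ is an integer. Given $h$ and $x$, both work with

$$\varphi(z)=h(z)+\frac1{2T}\|z-x\|^2,\qquad\frac1s=\frac1t-\frac1T.\tag{3.1}$$

Note that $t\le s\le2t$ and $s=T/(2^q-1)$.

Both procedures use the following *inner call at $z$*. Apply the $t$-solver at $z$ to the tilt $h+\langle z-x,\cdot\rangle/T$, obtaining $(y,\tilde v,\varepsilon)$. Return $y$, $\varepsilon$ and

$$v=\tilde v-\frac{z-x}T,\qquad w=v+\frac{y-x}T.$$

**Lemma 3.1** *The inner call returns $v\in\partial_\varepsilon h(y)$. Moreover, $(y,w,\varepsilon)$ is an $s$-step for $\varphi$ at $z$ with accuracy $2\sigma$.*

**Proof.** The first claim follows by removing the added linear term. It implies $w\in\partial_\varepsilon\varphi(y)$. Since $w=\tilde v+(y-z)/T$, we have $sw+y-z=(s/t)(t\tilde v+y-z)$. Now use $1\le s/t\le2$. $\square$

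The first procedure is the accelerated proximal scheme of Güler [6] and of Monteiro and Svaiter [14], applied to $\varphi$ with an averaged output.

**Procedure A (crossing a cluster)**

**Step 0** Set $N=\lceil4\sqrt{T/t}/\sigma\rceil$, $A_0=0$ and $y_0=u_0=x$.

**Step 1** For $j=1,\dots,N$, let $a_j>0$ solve $a_j^2=s(A_{j-1}+a_j)$, and set

$$A_j=A_{j-1}+a_j,\qquad z_j=\frac{A_{j-1}y_{j-1}+a_ju_{j-1}}{A_j}.$$

Obtain $(y_j,v_j,w_j,\varepsilon_j)$ from the inner call at $z_j$, and set $u_j=u_{j-1}-a_jw_j$.

**Step 2** Let $\bar l=A_N^{-1}\sum_ja_jl_j$, where $l_j(z)=h(y_j)-\varepsilon_j+\langle v_j,z-y_j\rangle$. Return $y=y_N$, $v=\nabla\bar l$ and $\varepsilon=h(y)-\bar l(y)$.

The second procedure alternates many short steps with one long step, a pattern taken from [10].

**Procedure B (crossing a gap)**

**Step 0** Set $z_0=x$.

**Step 1** For $j=0,\dots,q$, let $z_{j+1}$ be the point $y$ returned by the inner call at $z_j$. Denote the output of the last call by $(y,v,w,\varepsilon)$.

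**Step 2** If $\|Tw\|^2+2T\varepsilon\le\sigma^2\|y-x\|^2$, return $(y,v,\varepsilon)$.

**Step 3** If Step 1 has been performed $N_B$ times, report failure. Otherwise set $z_0:=y-(T/K^2)w$ and go to Step 1.

Since $Tw=Tv+y-x$, every triple returned by Procedure B is a $T$-step for $h$ at $x$ with accuracy $\sigma$. The same holds for Procedure A, without any gap assumption.

**Lemma 3.2** *Procedure A is a $T$-solver.*

**Proof.** Put $c_j(z)=\varphi(y_j)-\varepsilon_j+\langle w_j,z-y_j\rangle$. Linearizing the quadratic term at $y_j$ shows that

$$c_j(z)\le l_j(z)+\frac1{2T}\|z-x\|^2\le\varphi(z).\tag{3.2}$$

The function $\psi_j(z)=\frac12\|z-x\|^2+\sum_{i\le j}a_ic_i(z)$ is minimized at $u_j$. We claim that $\min\psi_j\ge A_j\varphi(y_j)$, where the right side is read as $0$ for $j=0$. By induction, (3.2) and (2.6),

$$\begin{aligned}\min\psi_j&=\min\psi_{j-1}+a_jc_j(u_{j-1})-\tfrac12a_j^2\|w_j\|^2\\&\ge A_{j-1}c_j(y_{j-1})+a_jc_j(u_{j-1})-\tfrac12sA_j\|w_j\|^2\\&=A_j\big(c_j(z_j)-\tfrac s2\|w_j\|^2\big)\ \ge\ A_j\varphi(y_j).\end{aligned}$$

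Also $\sqrt{A_j}-\sqrt{A_{j-1}}\ge a_j/(2\sqrt{A_j})=\sqrt s/2$, so $A_N\ge sN^2/4\ge4T/\sigma^2$.

The affine function $\bar l$ lies below $h$, so $v\in\partial_\varepsilon h(y)$. Evaluating $\psi_N$ at $x-Tv$ and using (3.2), we get

$$h(y)+\frac{\|y-x\|^2}{2T}\le h(y)-\varepsilon+\langle v,x-y\rangle-\frac T2\|v\|^2+\frac{T^2\|v\|^2}{2A_N}.$$

After multiplication by $2T$, this gives

$$\|Tv+y-x\|^2+2T\varepsilon\le\frac T{A_N}\|Tv\|^2\le\frac{\sigma^2}4\|Tv\|^2.$$

In particular $\|Tv\|\le2\|y-x\|$, and (2.4) follows with $\rho=\sigma$. $\square$

To combine the procedures, fix an integer $J\ge1$ and consider the *levels* $t_j=2^j\lambda$, $0\le j\le J$. Join each level $t=t_i$ to each higher level $T=t_j$ by two arcs:

- an A-arc of weight $\lceil4\sqrt{T/t}/\sigma\rceil$;
- a B-arc of weight $N_B(1+\log_2(T/t))$.

A *plan* is a path from $t_0$ to $t_J$, and its *cost* is the product of its weights. To run a plan, nest the corresponding procedures, with the $\lambda$-solver innermost. A run calls the $\lambda$-solver at most as many times as the cost of the plan. It stores $O(1)$ vectors per arc, because $\bar l$ can be accumulated as a running sum.

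**Algorithm 1: Spectral-gap method**

**Step 0** Given $x^0\in R^n$, $\lambda$ and $J$, form the graph above. Set $k:=0$.

**Step 1** Choose a plan of least cost in the current graph.

**Step 2** Run the plan for $f$ at $x^k$. If a call of Procedure B reports failure, abandon the run, delete the B-arc of that call and go to Step 1.

**Step 3** Let $x^{k+1}$ be the returned point $y$. Set $k:=k+1$ and go to Step 1.

**Proposition 3.3** *Algorithm 1 is well defined, and it abandons at most $J^2$ runs in total. Each completed run returns a $t_J$-step for $f$ at $x^k$ with accuracy $\sigma$.*

**Proof.** A-arcs are never deleted, so a plan always exists. There are $J(J+1)/2\le J^2$ B-arcs. By induction along the plan, using Lemma 3.2 and the test in Procedure B, every call that returns a triple returns a correct step. $\square$

## 4 Global Convergence and Complexity

Let $\mu_i$, $L_i$ and $W$ be as in (1.3). Theorem 4.4 rests on the following Assumption A.

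**A1** The function $f$ has a minimizer $x^*$, and it has the gaps $(L_i,\mu_{i+1})$ for $i=1,\dots,m-1$.

**A2** Either the proximal oracle is used and $\lambda=1/L_m$, or $\nabla f$ is $L_m$-Lipschitz, the gradient oracle is used and $\lambda=\sigma/L_m$. The integer $J$ is the smallest with $2^J\lambda\ge4/\mu_1$.

Assumption A does not include strong convexity. With the proximal oracle it requires neither smoothness nor an upper bound on the curvature.

**Lemma 4.1** *Let $\varphi$ be closed, proper and convex, with a minimizer $z^*$ and a gap $(\ell,M)$, $\ell>0$. If $s\ge64/M$ and $v\in\partial\varphi(z)$, then*

$$\|g_s(z)\|\le\frac14\|v\|+256\,\ell\,\|z-z^*\|.\tag{4.1}$$

**Proof.** Put $R=\|z-z^*\|$ and $\tau=1/(64\ell)$. If $s>\tau$, Property 1 gives $\|g_s(z)\|\le R/s\le64\ell R$. Assume now that $s\le\tau$.

Write $p_t$ and $g_t$ for $p_t(z)$ and $g_t(z)$, and let $u(t)=\varphi(z)-\Phi_t(z)$. By Property 2, $u'(t)=\frac12\|g_t\|^2$. Hence

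$$D(t):=u(t)-tu'(t)=\varphi(z)-\varphi(p_t)-\langle g_t,z-p_t\rangle.$$

The subgradient inequalities at $p_t$ and at $z$ give

$$0\le D(t)\le\langle v-g_t,z-p_t\rangle=t\langle v-g_t,g_t\rangle.$$

In particular $\langle v-g_t,g_t\rangle\ge0$, so both $\|g_t\|$ and $\|v-g_t\|$ are at most $\|v\|$. Applying (2.3) to the pairs $(z,v)$ and $(p_t,g_t)$, we obtain

$$D(t)\le\Big(\ell t^2+\frac1M\Big)\|v\|^2.$$

Now $(u/t)'=-D/t^2$, and $u(\tau)\le\varphi(z)-\varphi(z^*)\le R\|v\|$. Therefore

$$\frac12\|g_s\|^2\le\frac{u(s)}s=\frac{u(\tau)}\tau+\int_s^\tau\frac{D(t)}{t^2}\,dt\le\frac{R\|v\|}\tau+\Big(\ell\tau+\frac1{Ms}\Big)\|v\|^2.$$

Thus $\|g_s\|^2\le\frac1{16}\|v\|^2+128\ell R\|v\|$, which implies (4.1). $\square$

Call a B-arc from $t$ to $T$ *valid* if $f$ has a gap $(\ell,M)$ with $t\ge64/M$ and $T\le1/\ell$.

**Lemma 4.2** *On a valid arc, Procedure B does not report failure, provided that its calls to the $t$-solver return correct steps.*

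**Proof.** The function $\varphi$ in (3.1) is $1/T$-strongly convex; let $z^*$ be its minimizer. By Proposition 2.2(ii), $\varphi$ has the gap $(\ell+1/T,M+1/T)$. Here $\ell+1/T\le2/T$ and $s\ge t\ge64/M$, so Lemma 4.1 applies to $\varphi$.

Consider one pass through Step 1, and put

$$r_j=\|z_j-z^*\|,\qquad\gamma_j=\|g_s(z_j)\|,\qquad\eta=4\sigma=\frac1{12K^3}.$$

*The short steps.* By Lemma 3.1 and (2.5), $\|z_{j+1}-p_s(z_j)\|\le\eta s\gamma_j$. Also $\|p_s(z_j)-z^*\|\le r_j$. Apply (4.1) at $p_s(z_j)$ with the subgradient $g_s(z_j)$. Since $g_s$ is $1/s$-Lipschitz, we get

$$\gamma_{j+1}\le\Big(\frac14+\eta\Big)\gamma_j+\frac{512r_j}T\le\frac{\gamma_j}2+\frac{512r_j}T,\qquad r_{j+1}\le r_j+\eta s\gamma_j.$$

We claim that, for $0\le j\le q+1$,

$$\gamma_j\le\frac{2^{-j}r_0}s+\frac{2048r_0}T,\qquad r_j\le(1+K\eta)r_0\le2r_0.\tag{4.2}$$

This holds for $j=0$ by Property 1. Suppose it holds for all indices below $j$. The first recursion then gives the bound on $\gamma_j$. The second, together with $(q+1)s/T=(q+1)/(2^q-1)\le2$, gives

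$$r_j\le r_0+\eta r_0\big(2+2048(q+1)s/T\big)\le(1+4098\eta)r_0.$$

This proves (4.2). Since $2^{-q}/s\le1/T$, we conclude that

$$T\gamma_q\le2049r_0\le\frac K2r_0.\tag{4.3}$$

*The long step.* Put $p=p_s(z_q)$ and $g=g_s(z_q)$. Strong convexity gives $\langle g,p-z^*\rangle\ge\|p-z^*\|^2/T$. By (4.2) and (4.3),

$$\Big\|p-\frac T{K^2}g-z^*\Big\|^2\le\Big(1-\frac2{K^2}\Big)\|p-z^*\|^2+\frac{r_0^2}{4K^2}\le\Big(1-\frac1{K^2}\Big)(1+K\eta)^2r_0^2.$$

By (2.5), replacing $(p,g)$ by the computed pair $(y,w)$ moves this point by at most

$$\eta(s+T/K^2)\gamma_q\le2\eta T\gamma_q\le K\eta r_0.$$

The distance from the new $z_0$ to $z^*$ is therefore at most

$$\Big(1-\frac1{2K^2}+2K\eta\Big)r_0=\Big(1-\frac1{3K^2}\Big)r_0.$$

*The test.* If pass number $N_B$ is reached, it starts with $r_0\le\frac\sigma{2K}\|x-z^*\|$. In that pass,

$$\|y-x\|\ge\|x-z^*\|-2r_0\ge\tfrac12\|x-z^*\|.$$

Using (2.5), $s\le T$ and (4.3), we obtain

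$$\|Tw\|^2+2T\varepsilon\le\big((1+\eta)^2+\eta^2\big)T^2\gamma_q^2\le K^2r_0^2\le\sigma^2\|y-x\|^2.$$

So the test in Step 2 is satisfied. $\square$

**Lemma 4.3** *Under Assumption A there is a plan with at most $2m-1$ arcs, all of whose B-arcs are valid, and whose cost is at most $C_0^mW$. Here $C_0$ is an absolute constant.*

**Proof.** Put $\omega_i=\mu_{i+1}/L_i$, and call the $i$-th gap *wide* if $\omega_i\ge2^9$. For a wide gap, let $t_i'$ be the smallest level that is at least $64/\mu_{i+1}$, and let $t_i''$ be the largest level that is at most $1/L_i$. Since $t_0\le1/L_m$ and $t_J\ge4/\mu_1$, these levels exist and satisfy $t_i'<128/\mu_{i+1}$ and $t_i''>1/(2L_i)$. Hence

$$2\le\omega_i/2^8\le t_i''/t_i'\le\omega_i.$$

The B-arc from $t_i'$ to $t_i''$ is valid, and its weight is at most $2N_B(1+\ln\omega_i)$. Different gaps give disjoint intervals $[t_i',t_i'']$.

Complete these arcs to a plan with at most $m$ A-arcs. We have $t_J/t_0\le8L_m/(\sigma\mu_1)$, and $2^9/\omega_i>1$ for every gap that is not wide. So the product of the ratios $T/t$ over the A-arcs is at most

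$$\frac{8L_m}{\sigma\mu_1}\prod_{i=1}^{m-1}\frac{2^9}{\omega_i}=\frac8\sigma\,2^{9(m-1)}\prod_{i=1}^m\frac{L_i}{\mu_i}.$$

Each A-arc has weight at most $(5/\sigma)\sqrt{T/t}$. Multiplying all the weights gives the result. $\square$

**Theorem 4.4** *There is an absolute constant $C$ with the following properties. Under Assumption A, Algorithm 1 computes $x^1,\dots,x^k$ with at most*

$$C^mW\,(k+J^2)\tag{4.4}$$

*oracle calls, and stores $O(J)$ vectors. It needs to know only the oracle, $\mu_1$ and $L_m$. Its iterates satisfy*

$$f(x^{k+1})-f(x^*)\le\frac{\mu_1}8\|x^k-x^*\|^2.\tag{4.5}$$

*If $f$ is $\mu_1$-strongly convex, then $\|x^k-x^*\|\le2^{-k}\|x^0-x^*\|$.*

*If the gaps are known and the plan of Lemma 4.3 is used in Step 1, the same estimates hold with $C^mWk$ oracle calls and $O(m)$ stored vectors.*

**Proof.** By Lemma 4.2 and Proposition 3.3, a valid arc is never deleted. The plan of Lemma 4.3 therefore remains available, and every plan chosen in Step 1 has cost at most $C_0^mW$. Each run, completed or not, makes at most $2C_0^mW$ oracle calls. Proposition 3.3 now gives (4.4). A plan has at most $J$ arcs, which gives the storage bound. The plan of Lemma 4.3 never fails and has at most $2m-1$ arcs.

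Inequality (4.5) is (2.7) with $z=x^*$ and $t=t_J\ge4/\mu_1$. Under strong convexity, its left side is at least $\frac{\mu_1}2\|x^{k+1}-x^*\|^2$, so each iteration halves the distance to $x^*$. $\square$

**Corollary 4.5** *Let $f$ be $C^2$ on $R^n$, and let the intervals be known. The following statements hold with an absolute constant $C$, for a method that stores $O(m)$ vectors and evaluates only $f$ and $\nabla f$.*

(i) *Suppose the spectrum of $\nabla^2f(x)$ lies in $S$ for all $x$, and let $0<\delta<1$. Then $C^mW\ln(2/\delta)$ evaluations give a point $x$ with $\|x-x^*\|\le\delta\|x^0-x^*\|$.*

(ii) *Suppose the spectrum of $\nabla^2f(x)$ lies in $[0,L_1]\cup\bigcup_{i\ge2}[\mu_i,L_i]$ for all $x$, and $f$ has a minimizer with $\|x^0-x^*\|\le R$, where $R$ is known. Let $0<\delta\le L_1R^2$. Then a point with $f(x)-f(x^*)\le\delta$ is found within*

$$C^m\sqrt{\frac{L_1R^2}\delta}\ \prod_{i=2}^m\sqrt{\frac{L_i}{\mu_i}}\Big(1+\ln\frac{\mu_i}{L_{i-1}}\Big)$$

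*evaluations.*

**Proof.** The gaps required in A1 are supplied by Proposition 2.2(i). For (i), take $k=\lceil\log_2(1/\delta)\rceil$ in Theorem 4.4. For (ii), take $\mu_1=\delta/R^2$ and use (4.5) once. $\square$

For the nonsmooth Example (b), suppose that $f$ has a minimizer within a known distance $R$ of $x^0$, that $\ell>0$, and that $\lambda=1/M$. Theorem 4.4 with $\mu_2=L_2=M$ then gives accuracy $\delta\le\ell R^2$ after

$$O\Big(\sqrt{\ell R^2/\delta}\,\big(1+\ln\tfrac1{\lambda\ell}\big)\Big)$$

evaluations of $p$. The standard bound for an accelerated gradient method applied to $F$ is $O(\sqrt{R^2/(\lambda\delta)})$. The dependence on a small regularization parameter thus drops from a power to a logarithm.

## 5 A Matching Lower Bound

In this section we assume that $L_i\ge2\mu_i$ for all $i$. As in [4, 10], the argument compares polynomials with Green functions.

**Lemma 5.1** *If $P$ is a polynomial of degree at most $N$ and $|P|\le1$ on $S$, then $|P(0)|\le\exp(24^mN/W)$.*

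**Proof.** For $r>0$, let $B(r)$ be the maximum of $\max\{0,\ln|P(z)|\}$ over complex $z$ with $|z|\le r$. For $[a,b]\subset S$, define $G\ge0$ by

$$\cosh G(z)=\frac{|z-a|+|z-b|}{b-a}.$$

This is the Green function of the complement of $[a,b]$. It is harmonic off $[a,b]$, vanishes on $[a,b]$, and equals $\ln|z|+O(1)$ at infinity. The formula shows that $G(z)\le G(-\rho)$ for $|z|\le\rho$, and that $G(z)\ge G(r)$ for $|z|=r>b$.

By the maximum principle on the disc $|z|<r$ slit along $[a,b]$, we have $\ln|P|\le B(r)G/G(r)$ there. Hence

$$B(\rho)\le\frac{G(-\rho)}{G(r)}B(r)\qquad(\rho\le r,\ r>b).\tag{5.1}$$

First take $[a,b]=[L_i/2,L_i]$. Then $\cosh G(-L_i)=7$, so $G(-L_i)<3$. For $r>L_i$ we have $\cosh G(r)=4r/L_i-3\ge r/L_i$, so $G(r)\ge\ln(r/L_i)$. Letting $r\to\infty$ in (5.1) gives $B(L_m)\le3N$. Taking $r=\mu_{i+1}$, and using that $B$ is nondecreasing, gives

$$\Big(1+\ln\frac{\mu_{i+1}}{L_i}\Big)B(L_i)\le4B(\mu_{i+1}).\tag{5.2}$$

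Next, if $L_i\ge4\mu_i$, take $[a,b]=[\mu_i,L_i/2]$. Then $\cosh G(L_i)\ge3$ and $\cosh G(-\mu_i)\le1+16\mu_i/L_i$. So $G(L_i)\ge1$ and $G(-\mu_i)\le6\sqrt{\mu_i/L_i}$, and (5.1) gives

$$B(\mu_i)\le6\sqrt{\mu_i/L_i}\,B(L_i).\tag{5.3}$$

If $L_i<4\mu_i$, then (5.3) follows from monotonicity. Chaining (5.2) and (5.3), we get

$$\ln|P(0)|\le B(\mu_1)\le3\cdot6^m4^{m-1}N/W\le24^mN/W.\qquad\square$$

**Theorem 5.2** *Let $L_i\ge2\mu_i$ for all $i$, and let $n\ge3N+2$. For every deterministic method that makes $N$ evaluations of $(f,\nabla f)$, there is a quadratic $f$ on $R^n$, with Hessian spectrum in $S$ and minimizer $x^*\ne x^0$, on which the output $x$ satisfies*

$$\|x-x^*\|\ge\exp(-24^mN/W)\,\|x^0-x^*\|.$$

**Proof.** Assume $x^0=0$, and put $E=\exp(-2\cdot24^mN/W)$. Let $\mathcal P$ be the set of real polynomials of degree at most $N$ with $P(0)=1$. By Lemma 5.1, $\max_SP^2\ge E$ for every $P\in\mathcal P$.

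By the minimax theorem, there is a probability measure $\nu$ on $S$ with $\int P^2d\nu\ge E$ for all $P\in\mathcal P$. Only its moments of order at most $2N$ matter. By Carathéodory's theorem we may therefore assume that $\nu$ consists of $d\le2N+1$ atoms. Since $E>0$, we have $d>N$.

Let $H$ be the diagonal matrix of the atoms, let $\xi$ be the unit vector of the square roots of their masses, and put $b=H\xi$. Change to the orthonormal basis $e_1,\dots,e_d$ obtained from $b,Hb,\dots,H^{d-1}b$ by Gram-Schmidt. In this basis $H$ is tridiagonal and $b$ is a multiple of $e_1$. Every $y\in\operatorname{span}\{e_1,\dots,e_N\}$ satisfies $\xi-y=P(H)\xi$ for some $P\in\mathcal P$. Hence

$$\|y-\xi\|^2\ge E.\tag{5.4}$$

We finish with the resisting rotation of Nemirovsky and Yudin [15]. For a matrix $U$ with orthonormal columns $u_1,\dots,u_d\in R^n$, let

$$f(x)=\frac{\mu_1}2\|x\|^2+\frac12\langle(H-\mu_1I)U^Tx,U^Tx\rangle-\langle b,U^Tx\rangle.$$

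Its Hessian has spectrum in $S$, and its minimizer is the unit vector $x^*=U\xi$.

Denote the queries by $z_1,\dots,z_N$ and the output by $z_{N+1}$. Once $z_j$ is known, choose $u_j$ orthogonal to $z_1,\dots,z_j$ and to the earlier columns. Choose the remaining columns orthogonal to all the $z_j$. This is possible because $n\ge d+N+1$.

Then $U^Tz_j\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$. Since $H$ is tridiagonal, $f(z_j)$ and $\nabla f(z_j)$ depend only on $z_j$ and $u_1,\dots,u_j$, so the construction is consistent. Finally, (5.4) gives

$$\|z_{N+1}-x^*\|\ge\|U^Tz_{N+1}-\xi\|\ge\sqrt E.\qquad\square$$

Corollary 4.5(i) and Theorem 5.2 determine the dimension-free deterministic complexity for $0<\delta\le1/2$. For fixed $m$ and $L_i\ge2\mu_i$, it is $\Theta(W\ln(1/\delta))$, both for quadratics and for all $C^2$ functions with spectrum in $S$.

## 6 Concluding remarks

We have shown that the advantage of clustered eigenvalues depends only on where the eigenvalues lie, up to a factor exponential in the number of clusters. Enlarging the Moreau-Yosida parameter by a given ratio costs the square root of that ratio in general, and only its logarithm across a spectral gap.

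For nonsmooth functions, Definition 2.1 cannot be replaced by a condition on $\nabla^2F$ almost everywhere. If $f$ is polyhedral, then $\nabla^2F$ has only the eigenvalues $0$ and $1/\lambda$ wherever it exists. Yet any finitely many answers of the proximal oracle for a convex function, together with a minimizer, are reproduced by the maximum of the corresponding affine minorants. Polyhedral functions are therefore as hard as general ones for this oracle, and smoothed polyhedral functions are indeed standard hard instances [7, 13].

Our gap conditions are required on the whole space, and we have not studied conditions that hold only on a level set. We also do not know whether the factor exponential in $m$ is necessary. For very narrow clusters, with $L_i<2\mu_i$, the upper bound remains valid but need not be sharp.
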